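# The Price of a Surrogate: Sensitivity versus Bias in Private Bayesian Network Selection

Claude

*Autonomous unpublished manuscript*

PrivBayes releases synthetic data through a Bayesian network chosen under differential privacy. The natural score for this choice is mutual information, whose sensitivity on $n$ tuples is of order $(\log n)/n$. PrivBayes therefore uses surrogate scores of sensitivity $O(1/n)$. A surrogate needs less noise, but it may prefer the wrong network, and more data will not correct that bias.

This article determines how much bias a given sensitivity forces. Suppose that attributes take $m\ge3$ values and may have up to $k$ parents, for a fixed $k\ge2$. Among all normalized scores of sensitivity $L/n$, the smallest worst-case KL error per attribute is $\Theta(\log(1+Lm2^{-L})/L)$, for every $L\ge2$. An explicit, easily computed score attains this bound. For binary attributes, the formula holds up to a factor polynomial in $L$. It follows that sensitivity $(\log_2 n)/n$ is necessary and sufficient, including the leading constant, for excess error $O((\log n)/n)$. With one parent, in contrast, we give a score of sensitivity $8/n$ that has no bias on tree-structured data.

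Additional Key Words and Phrases: Differential privacy, Bayesian network, score function, lower bound

## 1 INTRODUCTION

A common way to publish a sensitive table is to fit a graphical model privately and sample from it. In PrivBayes, due to Zhang et al. [15], the model is a Bayesian network in which each attribute $X$ has a small parent set $\Pi$. The network closest to the data in KL-divergence maximizes the sum of the mutual informations $I(X,\Pi)$. To lower the sensitivity of this objective, Zhang et al. replace $I$ with one of two functions, $F$ and $R$, and obtain better results in experiments.

We ask what such a replacement must cost. Among all scores of a given sensitivity, how good can the highest-scoring network be? There are two obstacles to an answer.

**Ranking Is Easier Than Approximation.** A function of low sensitivity cannot approximate $I$ arbitrarily well. But a surrogate does not have to resemble $I$. It only has to rank a good network first.

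**Correct Networks Are Not Unique.** A distribution usually has many exact representations. Showing that a score misjudges one of them proves nothing if the score selects another.

### 1.1 Related Work

Zhang et al. [15] bound the sensitivities of $I$, $F$, and $R$, and show that $R\le\sqrt{(\ln 2/2)\,I}$. Scores of the same type as $R$ drive the later systems MST [9] and PrivSyn [16]. We know of no earlier bound on the smallest bias achievable at a given sensitivity.

Lower bounds are known for private spanning trees [5] and for private learning of Markov random fields [14]. They measure the effect of noise, which vanishes as $n$ grows. The bias studied here persists without any noise.

Entropy and mutual information have many axiomatic characterizations [1, 4, 6]. These assume exact properties, such as additivity or a data processing axiom. We assume only a sensitivity bound and a choice of unit. The halving recursion in Section 5.1 is an approximate, one-sided form of the classical grouping axiom (see Reference [4]).

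Several tools are borrowed. Truncating the logarithmic loss is standard, as is the use of Lipschitz extension [10] in privacy [7]. Section 5.2 uses the collider reasoning of Verma and Pearl [13] and Meek [12]. It is folklore that the Chow-Liu algorithm [3] works with any symmetric dependence measure obeying a strict data processing inequality. Section 7 pairs tree edges in the manner of Bhattacharyya et al. [2], and on binary attributes its score is four times Kong's determinant mutual information [8].

### 1.2 Our Contributions

1. (*Lower bound*) We bound the bias of every score of a given sensitivity, on data that some network represents exactly. This is the main technical contribution; see Sections 5 and 6.
2. (*Optimal score*) We construct a score that matches this bound for $m\ge3$, with a guarantee that holds on every dataset; see Section 4.
3. (*Degree one*) We show that the lower bound needs two parents. With one parent, a score of sensitivity $8/n$ is unbiased, and on positive marginals its error is quadratic in the shortfall of the score; see Section 7.

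## 2 PRELIMINARIES

Logarithms are to the base 2, and $\mathrm{TV}$ is half the $L_1$ distance. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change between occurrences.

### 2.1 Bayesian Network

Let $P$ be a distribution over $d$ attributes, each with domain $\{0,\dots,m-1\}$. A dataset is identified with its empirical distribution. A *network* $\mathcal N$ is a DAG on the attributes in which every parent set $\Pi_v$ has size at most $k$. It defines $P_{\mathcal N}(x)=\prod_v P(x_v\mid x_{\Pi_v})$, where an attribute conditioned on a null event takes the value 0. Its *error* is

$$\mathrm{err}(\mathcal N,P)=D_{KL}(P\,\|\,P_{\mathcal N})=\sum_v H(X_v\mid\Pi_v)-H(P).\tag{1}$$

We write $\mathrm{opt}(P)$ for the smallest error of any network. A network is *correct* if its error is zero.

### 2.2 Score Functions and Differential Privacy

A *score* $f(X,\Pi)$ is a real function of the joint distribution of an attribute and $k$ parents, and does not depend on the order of the parents. Smaller parent sets are padded with attributes that are constantly 0. We set

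$$f(\mathcal N,P)=\sum_v f(X_v,\Pi_v),\qquad \mathrm{gap}(\mathcal N,P)=\max_{\mathcal N'}f(\mathcal N',P)-f(\mathcal N,P).$$

A *maximizer* is a network with gap zero. Rescaling a score changes its sensitivity but not its maximizers, so we must fix a unit.

*Definition 2.1 ($L$-Score).* A score $f$ is an *$L$-score* if

1. $|f(p)-f(q)|\le L\cdot\mathrm{TV}(p,q)$ for all joint distributions $p,q$; and
2. $f$ is *normalized*: $f(B,\{B'\})-f(B,\emptyset)=1$, where $B$ is a fair bit and $B'=B$.

An $L$-score has sensitivity at most $L/n$ on datasets of $n$ tuples. The two distributions in condition 2 are at distance $1/2$, so $L\ge2$.

Mutual information is normalized. The function $F$ of Reference [15] is minus the TV distance to the nearest distribution of maximum mutual information, and $2F$ is a 2-score on binary attributes. The function $R$ is the TV distance to the product of the marginals of $X$ and $\Pi$, and $2R$ is a 6-score for every $m$.

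The *exponential mechanism* [11] samples $\mathcal N$ with probability proportional to $\exp(\varepsilon n f(\mathcal N,P)/(2dL))$. It is $\varepsilon$-differentially private, and for fixed $d$ its expected gap is $O(L/(n\varepsilon))$.

## 3 SOLUTION OVERVIEW

Define

$$\gamma(L,m)=\frac{\log(1+Lm2^{-L})}{L}.$$

**Theorem 3.1.** *For all $m\ge2$ and $L\ge2$, there is an $L$-score whose maximizers satisfy, for every $P$,*
$$\mathrm{err}(\mathcal N,P)\le\mathrm{opt}(P)+7d\,\gamma(L,m).$$
*It can be evaluated from the joint distribution in $O(m^{k+1}\log m)$ arithmetic operations.*

**Theorem 3.2.** *Let $k\ge2$ and $d\ge2k+8$. Put $\gamma=\gamma(L,m)$ if $m\ge3$, and $\gamma=\gamma(L,2)/L^{C}$ if $m=2$. For every $L$-score, there is a distribution $P$ with $\mathrm{opt}(P)=0$ on which every network with gap at most $cd\gamma/\log m$ has error at least $cd\gamma$.*

For constant $L$, we have $\gamma(L,m)=\Theta(\log m)$. In the worst case, then, $R$ and every other score with constant $L$ are only a constant factor better than the network with no edges. Once $L\ge\log m+\log\log m$, we have $\gamma(L,m)=\Theta(m2^{-L})$, so each further unit of sensitivity roughly halves the bias.

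The theorems also cover scores that are tuned to the size of the dataset.

**Corollary 3.3.** *Fix $k\ge2$, $m\ge2$, $d\ge2k+8$, $\varepsilon>0$, and $0<\alpha<1$. Let $n$ be large and even.*

1. *For every normalized score of sensitivity at most $(\alpha\log n)/n$ on datasets of $n$ tuples, some such dataset has $\mathrm{opt}=O((\log n)/n)$, while every maximizer has error at least $n^{-\alpha-o(1)}$. The same lower bound holds for the expected error of the exponential mechanism.*
2. *For some normalized score of sensitivity at most $(\log n)/n$, the exponential mechanism has expected error at most $\mathrm{opt}+O((\log n)/n)$ on every dataset.*

*Proof.* Put $L=\alpha\log n$. Two empirical distributions at distance $j/n$ differ by $j$ replacements, so $f$ is $L$-Lipschitz on empirical distributions. The formula $\min_q\{f(q)+L\cdot\mathrm{TV}(p,q)\}$, with $q$ ranging over them, extends $f$ to an $L$-score [10].

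Take $P$ from Theorem 3.2 and round it to a dataset within distance $m^d/n$. Each gap changes by $O(L/n)$. By Equation (1) and the modulus of continuity of entropy, each error changes by $O((\log n)/n)$. The exponential mechanism has gap $O(L/n)$ with probability at least $1/2$. All these quantities are negligible compared with $\gamma=n^{-\alpha-o(1)}$, which proves part 1. Part 2 follows from Equation (1) and Lemma 4.1 below, with $\ell=\log n$. □

The sensitivity of $I$ is $(1+o(1))(\log n)/n$ on binary attributes and twice that on larger domains [15, Lemma 4.1]. At this level of accuracy, that factor of two is all a surrogate can save.

The proof of Theorem 3.2 has three phases:

1. Find a small distribution on which the score prefers some network $G'$ to a correct network $G$.
2. Add a few attributes and perturb the distribution slightly, so that every accurate network must contain $G$.
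3. Take independent copies.

*Example 3.4.* Let $X,Y$ be independent fair bits and $Z=XY$. Compared with the empty network, the correct network $X\to Z\leftarrow Y$ gains $1/2$ under $2F$ and $3/4$ under $2R$. The incorrect network $X\leftarrow Z\to Y$ gains 1 under both. This completes the first phase for these two scores. The second phase is still needed, because adding an edge between $X$ and $Y$ repairs the incorrect network.

## 4 AN OPTIMAL SCORE FUNCTION

### 4.1 A First-Cut Solution

Conditional entropy is the least expected logarithmic loss in predicting $X$ from $\Pi$. We cap that loss:

$$H_\ell(X\mid\Pi)=\min_q\ \mathrm E\big[\min\{\ell,\,-\log q(X\mid\Pi)\}\big],$$

where $q$ ranges over conditional distributions.

**Lemma 4.1.** *For $\ell\ge2$, the function $-H_\ell$ is an $\ell$-score, and*
$$0\le H(X\mid\Pi)-H_\ell(X\mid\Pi)\le\log(1+m2^{-\ell}).$$

*Proof.* For fixed $q$, the loss lies in $[0,\ell]$. Its expectation is therefore $\ell$-Lipschitz in TV, and so is the minimum over $q$.

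Clearly $H_\ell(B\mid B')=0$. Without parents, the uniform prediction of $B$ has loss 1. No prediction does better: if a loss is capped, the mean is at least $\ell/2\ge1$, and otherwise Gibbs' inequality applies. Hence $-H_\ell$ is normalized.

Taking $q$ to be the true conditional distribution gives $H_\ell\le H$. For any $q$, the capped loss is $-\log\max\{q(x\mid\pi),2^{-\ell}\}$, and these maxima sum over $x$ to at most $1+m2^{-\ell}$. Gibbs' inequality gives the remaining bound. □

### 4.2 An Improved Solution

The score $-H_L$ suffices when $Lm2^{-L}\le1$. For smaller $L$, we obtain a better bound by mixing a higher cap with a lower one. Put $z=Lm2^{-L}$, $y=\log(1+z)$, $\ell=L+y$, and $\lambda=(L-2)/(\ell-2)$. Define

$$f=-\lambda H_\ell-(1-\lambda)H_2,$$

where $H_2$ is the case of cap 2. Since $\lambda\ell+2(1-\lambda)=L$, this is an $L$-score.

Suppose that $L\ge3$. Then $f/\lambda=-H+\xi$, where $\xi=(H-H_\ell)-\frac{y}{L-2}H_2$. We have $m2^{-\ell}=z/(L(1+z))\le\ln(1+z)/L$, so Lemma 4.1 gives $\xi\le y/L$. Since $H_2\le2$, we also have $\xi\ge-6y/L$. By Equation (1), every maximizer has error at most $\mathrm{opt}+7dy/L$.

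Suppose that $2\le L<3$. Then $z\ge3m/8$, so $\log m\le\log(4z)\le2y\le6y/L$. Every network has error at most $d\log m$, so the same bound holds.

### 4.3 Computation of $H_\ell$

The minimization separates over the values $\pi$ of $\Pi$. Write $p_x=\Pr[X=x,\Pi=\pi]$ and $p_J=\sum_{x\in J}p_x$. If the values in $J$ pay the logarithmic loss and the others pay $\ell$, the best total is

$$\sum_{x\in J}p_x\log(p_J/p_x)+\ell\sum_{x\notin J}p_x.$$

By the rearrangement inequality, some optimal $q$ is ordered like $p$. We may therefore take $J$ to consist of the largest entries, and one sort and scan for each $\pi$ finds the minimum. This completes the proof of Theorem 3.1.

## 5 THE LOWER BOUND

Fix $k\ge2$, an $L$-score $f$, and a power of two $M$ with $1\le M<m$.

### 5.1 Finding a Violated Test

*Definition 5.1 (Test).* A *test* consists of a distribution $Q$ on $\{0,\dots,M\}^6$ with an atom of mass at least $1/4$, a network $G$ that is correct for $Q$, and another network $G'$. Its *violation* is $f(G',Q)-f(G,Q)$. It has *scale* $a$ if $Q$ gives mass at least $1-a$ to the all-zero tuple.

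Tests on fewer attributes are padded with isolated attributes equal to 0. Define the *cost* of an attribute-parent pair by

$$h(X\mid\Pi)=f(X,\{X'\})-f(X,\Pi),\qquad X'=X.$$

The first term does not depend on $\Pi$. The violation is thus the total cost of $G$ minus that of $G'$.

Let $a\in\{1,\frac12,\frac14,\dots\}$. Take independent variables $A,B,V$, where $A$ is a bit with mean $a$ and $B$ is a fair bit. Put

$$A_1=AB,\qquad A_2=A-A_1,\qquad Y=AV,\qquad Y_i=A_iV.$$

Define $\phi(a)=h(A\mid\emptyset)$ and $g_V(a)=h(Y\mid A)$. We write $g$ for $g_V$ when $V$ is a fair bit, and $g_J$ when $V$ is uniform on $\{1,\dots,J\}$. Note that $\phi(1/2)=1$, $g_1=0$, and $h(A_1\mid A)=g(a)$. The distributions of $(Y,Y)$ and $(Y,0)$ are within distance $a$, so $h(Y\mid\emptyset)\le La$. In particular, $\phi(a)\le La$.

**Lemma 5.2.** *Suppose that every test of scale $a$ has violation at most $\delta$. If $a=1$, then*
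$$g(1)\ge1-\delta.\tag{2}$$
*If $V$ is a fair bit, or if $a\le1/2$ and $V$ is uniform on $\{1,\dots,M\}$, then*
$$g_V(a)\le2g_V(a/2)+4\delta.\tag{3}$$
*If $a\le1/2$, then*
$$\phi(a)+g(a)\le2\phi(a/2)+3\delta,\tag{4}$$
$$g_J(a)+g(a)\le g_{2J}(a)+4\delta\qquad(2J\le M),\tag{5}$$
$$\phi(a)+g_M(a)\le La+2\delta.\tag{6}$$

*Proof.* Consider attributes $X$ and $\Pi$ of a test of scale $a$, where $|\Pi|\le2$ and $X$ is a function of $\Pi$. We claim that $|h(X\mid\Pi)|\le\delta$. Join the members of $\Pi$ by an edge if there are two, give $X$ the parents $\Pi$, and add a copy $X'$. The network is correct whether the parent set of $X'$ is $\Pi$ or $\{X\}$. The two costs differ by $h(X\mid\Pi)$, and either network can serve as $G$. This proves the claim.

Now apply the tests in Table 1. In every row, $G$ is correct and the scale is $a$. The required atom is the all-zero tuple when $a\le1/2$, and when $a=1$ there are at most four atoms. The test contributes one $\delta$. Each starred pair is deterministic and contributes another by the claim. For Inequality (6), we also use $h(Y\mid\emptyset)\le La$. □

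Table 1. The Tests of Lemma 5.2

| Inequality | $G$ | $G'$ |
|---|---|---|
| (2) | $A$; $A_1$ | $A$; $A_1\leftarrow A$ |
| (3) | $A$; $A_1\leftarrow A$; $A_2\leftarrow A,A_1$; $Y\leftarrow A$; $(Y_1\leftarrow Y,A_1)^\ast$; $(Y_2\leftarrow Y,A_2)^\ast$ | the same first three pairs; $Y_1\leftarrow A_1$; $Y_2\leftarrow A_2$; $(Y\leftarrow Y_1,Y_2)^\ast$ |
| (4) | $A$; $A_1\leftarrow A$; $(A_2\leftarrow A,A_1)^\ast$ | $A_1$; $A_2$; $(A\leftarrow A_1,A_2)^\ast$ |
| (5) | $A$; $Y\leftarrow A$; $A_1\leftarrow A$; $(Z\leftarrow Y,A_1)^\ast$ | $A$; $Z\leftarrow A$; $(Y\leftarrow Z)^\ast$; $(A_1\leftarrow Z)^\ast$ |
| (6) | $A$; $Y\leftarrow A$ | $Y$; $(A\leftarrow Y)^\ast$ |

In row (5), $V$ is uniform on $\{1,\dots,J\}$ and $Z=Y+JA_1$. In row (6), $V$ is uniform on $\{1,\dots,M\}$.

For the rest of this section, put $z=LM2^{-L}$, $y=\log(1+z)$, and $\ell=L+y$. Since $y/z\le\log e<1.5$,

$$2\le\frac{2^\ell}{M}=\frac{L(1+z)}{z}\le\frac{1.5\,L(1+y)}{y}.\tag{7}$$

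**Lemma 5.3.** *Some test has violation greater than $\delta=y/(56\ell)$.*

*Proof.* Suppose not. By Inequality (3), $(g_V(a)+4\delta)/a$ does not decrease when $a$ is halved. With Inequality (2), this gives $g(a)\ge a-4\delta$.

Inequality (5) at $a=1/2$ now yields $g_M(1/2)\ge(1/2-8\delta)\log M$. Hence, for $a\le1/2$,

$$g_M(a)\ge a(1-16\delta)\log M-4\delta.$$

By Inequality (4), $(\phi(a)+7\delta)/a$ grows by at least 1 when $a$ is halved. It is at least 2 at $a=1/2$, so

$$\phi(a)\ge a(\log(1/a)+1)-7\delta.$$

Substituting both bounds in Inequality (6) and dividing by $a$, we obtain

$$\log(M/a)+1-L\le\delta\,(13/a+16\log M).$$

Choose $a$ with $2^\ell/M\le1/a<2^{\ell+1}/M$. Then $a\le1/2$, and the left side is at least $1+y$. By Inequality (7) and $\log M\le\ell$, the right side is at most $55\delta\ell(1+y)/y<1+y$. This is a contradiction. □

### 5.2 Fixing the Structure

Given a test, we add $2k+2$ *frame* attributes, for a total of $b=2k+8$:

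- $U_1,\dots,U_{k+2}$, where $U_i$ has parents $U_1,\dots,U_{\min(i-1,k)}$;
- $C_1,\dots,C_k$, each with parents $U_3,\dots,U_{k+2}$.

A test attribute with $j$ parents in $G$ also receives the parents $C_1,\dots,C_{k-j}$. Call the result $\hat G$, and define $\hat G'$ from $G'$ in the same way. The network $\hat G$ has $\sum_{i=1}^b\min(i-1,k)$ edges, the most that any network on $b$ attributes can have.

Let $\hat Q$ extend $Q$ by setting the frame to 0. Then $\hat G$ is correct for $\hat Q$, and $f(\hat G',\hat Q)-f(\hat G,\hat Q)$ equals the violation of the test.

*Definition 5.4 (Exposed Network).* A *source* of a set $\Gamma$ of attributes is a member with no parent in $\Gamma$. A network $\mathcal N$ on the $b$ attributes is *exposed* if some $\Gamma$ has exactly one source in $\hat G$ and at least two in $\mathcal N$.

**Lemma 5.5.** *If $\mathcal N$ is not exposed, then every $C_j$ and every test attribute has the same parents in $\mathcal N$ as in $\hat G$.*

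*Proof.* The endpoints of an edge of $\hat G$ form a set with one source, so they are adjacent in $\mathcal N$. By the edge count, the two networks have the same adjacencies.

Call $u\to w\leftarrow v$ a *collider* if $u$ and $v$ are not adjacent. Taking $\Gamma=\{u,v,w\}$ shows that every collider of $\mathcal N$ is a collider of $\hat G$.

The cycle $U_1,U_{k+1},C_j,U_{k+2}$ has no chord, so it contains a collider in $\mathcal N$. Its only collider in $\hat G$ is at $C_j$. Thus $U_{k+1}$ and $U_{k+2}$ are parents of $C_j$ in $\mathcal N$. If $\mathcal N$ had $C_j\to U_i$ for some $3\le i\le k$, acyclicity would force the collider $U_{k+1}\to U_i\leftarrow U_{k+2}$, which $\hat G$ lacks. Hence $C_j$ keeps its $k$ parents and can have no others.

Finally, take the test attributes in a topological order of $G$. Each $\hat G$-parent of the current attribute $X$ already has its $\mathcal N$-parents determined, and $X$ is not among them. All $k$ of these edges therefore point to $X$. □

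### 5.3 Marking

We now perturb $\hat Q$ with rare marks that spread along the edges of $\hat G$. An exposed network has to explain some event caused by one mark as a coincidence of two. Let $t_0=(2^{b+8}eb^2)^{-2}$, and note that $bt_0\le1/2$.

**Lemma 5.6.** *Let $m\ge2M+1$ and $0<t\le t_0$. There is a distribution $P$ for which $\hat G$ is correct, $\mathrm{TV}(P,\hat Q)\le bt$, and every exposed network has error at least $ct\log(M/t)$.*

*Proof.* Call the values $M+1,\dots,2M$ *marks*, and fix an atom $x^\circ$ with $\hat Q(x^\circ)\ge1/4$. Sample each attribute $v$, in a topological order of $\hat G$, as follows.

1. If no parent is marked, $v$ takes a uniformly random mark with probability $t$.
2. If some parent is marked, $v$ copies the first marked parent with probability $1/2$.
3. If $v$ takes no mark, it is drawn from its conditional distribution under $\hat Q$, with each marked parent read as its value in $x^\circ$.

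By construction, $\hat G$ is correct for the resulting distribution $P$. With probability $(1-t)^b$ no mark appears, and conditioned on this the distribution is $\hat Q$. Hence $\mathrm{TV}(P,\hat Q)\le bt$ and $P(x^\circ)\ge1/8$. A given mark $\mu$ must originate in step 1, so it appears with probability at most $bt/M$.

Let $\Gamma$ expose $\mathcal N$. Let $x^\mu$ equal $\mu$ on $\Gamma$ and $x^\circ$ elsewhere. In the product for $P(x^\mu)$, the single source of $\Gamma$ contributes $t/M$, and each other member contributes $1/2$. Each attribute outside $\Gamma$ contributes at least half of its factor in $\hat Q(x^\circ)$.

In the product for $P_{\mathcal N}(x^\mu)$, the parents of each $\mathcal N$-source of $\Gamma$ take their values in $x^\circ$. That conditioning event has probability at least $1/8$, so the source contributes at most $8bt/M$. There are at least two such sources. Therefore

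$$P(x^\mu)\ge2^{-b-2}\,t/M,\qquad P_{\mathcal N}(x^\mu)\le(8bt/M)^2.\tag{8}$$

Let $p$ and $q$ be the total masses of the $M$ tuples $x^\mu$ under $P$ and $P_{\mathcal N}$. Then $p\ge2^{-b-2}t$ and $p/(eq)\ge\sqrt{t_0}\,M/t\ge\sqrt{M/t}$. By data processing for KL-divergence,

$$\mathrm{err}(\mathcal N,P)\ge p\log\frac pq+(1-p)\log(1-p)\ge p\log\frac p{eq}\ge2^{-b-3}\,t\log\frac Mt.\qquad\square$$

### 5.4 Combining Independent Copies

**Lemma 5.7.** *Suppose that $\hat G$ is correct for $P$, that $f(\hat G',P)-f(\hat G,P)\ge\Delta>0$, and that every exposed network has error at least $\Lambda$. Then for each $d\ge b$, there is a distribution on $d$ attributes with $\mathrm{opt}=0$ on which every network with gap at most $d\Delta/(4b)$ has error at least $d\Lambda/(4b)$.*

*Proof.* Take $s=\lfloor d/b\rfloor\ge d/(2b)$ independent blocks distributed as $P$, and make the remaining attributes constant. The union of the copies of $\hat G$ is correct.

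Given a network $\mathcal N$, let $\mathcal N_i$ be its restriction to block $i$. Parents from outside a block do not affect conditional entropies within it. By Equation (1), the error of $\mathcal N$ is $\sum_i\mathrm{err}(\mathcal N_i,P)$.

Suppose that $\mathcal N_i$ is not exposed. By Lemma 5.5, the test attributes of block $i$ have exactly their $k$ parents from $\hat G$. Give them their parents from $\hat G'$ instead. This raises the score by at least $\Delta$.

The change creates no cycle. A new cycle would pass through a test attribute of the block. Followed backward, it would reach some $C_j$, because $G'$ is acyclic. Before the change, $C_j$ was an ancestor of every test attribute of the block, so none of them was an ancestor of $C_j$. The parents of $C_j$ and of all its ancestors are therefore unchanged, and the cycle cannot close.

We can make this change in every unexposed block in turn. If the gap is at most $s\Delta/2$, then at least $s/2$ blocks are exposed, and the error is at least $s\Lambda/2$. □

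*Proof of Theorem 3.2 for $m\ge3$.* Let $M$ be the largest power of two with $2M+1\le m$. Then $M\ge m/4$, and concavity gives $y/L\ge\gamma(L,m)/4$. Take the test and the value $\delta$ from Lemma 5.3, and apply Lemma 5.6 with $t=t_0\delta/(12L)$.

The networks $\hat G$ and $\hat G'$ differ in at most six pairs. Passing from $\hat Q$ to $P$ changes their score difference by at most $12Lbt\le\delta/2$. We may thus take $\Delta=\delta/2$. Since $\ell\le L+\log m\le2L\log m$, we have $\Delta\ge c\gamma(L,m)/\log m$.

By Inequality (7) and $1+y\le\ell$, we have $M/t\ge56ML\ell/y\ge2^\ell$. We may thus take $\Lambda=ct\ell$, which is a constant multiple of $y/L$. Lemma 5.7 completes the proof. □

## 6 EXTENSION TO BINARY DOMAINS

When $m=2$, no value is free to serve as a mark. We use 1 for this purpose too, and match the size of the perturbation to the scale of the test. Throughout, $M=1$.

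**Lemma 6.1.** *Let $\eta=1/(10L^2)$. For some $a\in[2^{-L},1]$, a test of scale $a$ has violation greater than $\eta a$.*

*Proof.* Suppose not. Put $J=\lceil L\rceil\le1.5L$, and apply Lemma 5.2 with $a=2^{-j}$ and $\delta=\eta a$ for $0\le j<J$. Inequalities (2) and (3) give $g(a)/a\ge1-(4j+1)\eta$. For $j\ge1$, Inequality (4) then shows that halving $a$ increases $\phi(a)/a$ by at least $1-4J\eta$. Hence $2^J\phi(2^{-J})\ge J+1-4J^2\eta>L$, which contradicts $\phi(a)\le La$. □

**Lemma 6.2.** *For a test of scale $a\in(0,1]$ and any $\tau\in(0,1]$, there is a binary distribution $P$ for which $\hat G$ is correct, $\mathrm{TV}(P,\hat Q)\le3b\tau a$, and every exposed network has error at least $c\tau^Ca$.*

*Proof.* Define $P^1$ along $\hat G$: an attribute equals 1 with probability $t=t_0a$ if all its parents are 0, and with probability $1/2$ otherwise. This is the process of Lemma 5.6 applied to the all-zero distribution, with the single mark 1. Thus Inequality (8) holds with $M=1$.

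For $\sigma\in[0,1]$, let $P^\sigma$ have conditional tables equal to $1-\sigma$ times those of $\hat Q$ plus $\sigma$ times those of $P^1$. In both sets of tables, a 1 has probability at most $2a$ given all-zero parents. Therefore $P^\sigma$ gives mass at most $2ba$ to nonzero tuples. Under $\hat Q$, an attribute has a nonzero parent with probability at most $a$. Coupling the attributes one at a time gives $\mathrm{TV}(P^\sigma,\hat Q)\le3b\sigma a$.

Let $\Gamma$ expose $\mathcal N$, and let $x$ be its indicator vector. Let $\pi_v$ be the restriction of $x$ to the $\mathcal N$-parents of $v$, and let $j$ count the attributes $v$ for which $\pi_v$ contains a 1. Define

$$\Psi_{\mathcal N}(\sigma)=\Big(a^{-j}\prod_vP^\sigma(\pi_v)\Big)\big(P^\sigma(x)-P^\sigma_{\mathcal N}(x)\big).$$

The first factor clears the denominators of $P^\sigma_{\mathcal N}(x)$, so $\Psi_{\mathcal N}$ is a polynomial of degree at most $r=b(b+1)$. That factor is at most $(2b)^b$ on $[0,1]$.

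At $\sigma=1$, Inequality (8) gives $P^1(x)\ge ca$ and $P^1_{\mathcal N}(x)\le P^1(x)/e$. Moreover, $P^1(\pi_v)\ge P^1(x)$ always, and $P^1(\pi_v)\ge1/8$ if $\pi_v$ contains no 1. Hence $\Psi_{\mathcal N}(1)\ge ca$.

Let $K$ be one more than $r$ times the number of networks on $b$ attributes, and consider the points $\tau/K,2\tau/K,\dots,\tau$. Lagrange interpolation at any $r+1$ of them gives

$$\Psi_{\mathcal N}(1)\le(r+1)(K/\tau)^r\max|\Psi_{\mathcal N}|,$$

where the maximum is over those points. So $|\Psi_{\mathcal N}|\ge c\tau^ra$ at all but at most $r$ of the $K$ points. Some point $\sigma$ therefore satisfies this bound for every exposed $\mathcal N$ at once.

For $P=P^\sigma$, we have $|P(x)-P_{\mathcal N}(x)|\ge c\tau^ra$ and $P(x)\le2ba$. KL-divergence dominates squared Hellinger distance, so

$$\mathrm{err}(\mathcal N,P)\ge\big(\sqrt{P(x)}-\sqrt{P_{\mathcal N}(x)}\big)^2\ge c\tau^{2r}a.\qquad\square$$

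*Proof of Theorem 3.2 for $m=2$.* Apply Lemma 6.2 to the test from Lemma 6.1, with $\tau=\eta/(72bL)$. The score difference changes by at most $36Lb\tau a=\eta a/2$. Lemma 5.7 then applies with $\Delta=\eta a/2$ and $\Lambda=c\tau^Ca$. Both are at least $c2^{-L}/L^C$, and $\gamma(L,2)\le3\cdot2^{-L}$. □

## 7 NETWORKS OF DEGREE ONE

Lemma 5.5 relies on colliders, which need two parents. We now show that the lower bound itself fails for $k=1$.

The score $R$ does not establish this. Let $X$ be a fair bit, let $Y$ equal $X$ or 2 according to an independent fair coin, and let $Z$ indicate $Y=1$. Then $R(X,Y)=R(X,Z)=1/4$ and $R(Y,Z)=3/8$, so the incorrect chain $X\to Z\to Y$ is a maximizer.

Instead, for the joint distribution $p$ of $X$ and $Y$, define

$$W(X,Y)=\sum_{x,x',y,y'}\big|p_{xy}p_{x'y'}-p_{xy'}p_{x'y}\big|.$$

This function is symmetric and normalized, and it vanishes on independent pairs. It is the $L_1$ distance between $p\otimes p$ and a permutation of that distribution. Since $\|p\otimes p-q\otimes q\|_1\le4\,\mathrm{TV}(p,q)$, it is an 8-score. Moving the sum over $x',y'$ inside the absolute value shows that $W\ge2R$.

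**Lemma 7.1.** *If $X$ and $Z$ are independent given $Y$, then*
$$W(X,Y)-W(X,Z)\ge\sum_z\Pr[z]^2\,W_z,$$
*where $W_z$ is $W(X,Y)$ computed conditionally on $Z=z$.*

*Proof.* Write $\mu=p_{xy}p_{x'y'}-p_{xy'}p_{x'y}$. The corresponding expression for $(X,Z)$ at $(x,x',z,z')$ equals $\sum_{y,y'}\Pr[z\mid y]\Pr[z'\mid y']\,\mu$, and it vanishes when $z=z'$. Applying the triangle inequality to the terms with $z\ne z'$ gives

$$W(X,Z)\le\sum_{x,x',y,y'}\Big(1-\sum_z\Pr[z\mid y]\Pr[z\mid y']\Big)|\mu|.$$

Since $\Pr[x,y,z]=p_{xy}\Pr[z\mid y]$, the amount subtracted for each $z$ is $\Pr[z]^2W_z$. □

**Theorem 7.2.** *Let $k=1$ and $\mathrm{opt}(P)=0$. Every maximizer of $W$ is correct. If every cell of every two-way marginal is at least $\rho>0$, then every network satisfies*
$$\mathrm{err}(\mathcal N,P)\le2\rho^{-3}\,\mathrm{gap}(\mathcal N,P)^2.$$

*Proof.* Extend a correct network to a spanning tree $\mathcal T$, which is still correct. The edges of $\mathcal N$ form a forest, so the $\mathcal T$-paths joining the endpoints of any $j$ of them cover at least $j$ edges. By Hall's theorem, each edge of $\mathcal N$ can be assigned a distinct edge on its own $\mathcal T$-path.

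Suppose that $\{u',v'\}$ is assigned $\{u,v\}$, with $u',u,v,v'$ in this order on the path. Transform $(u,v)$ into $(u,v')$ and then into $(u',v')$, skipping any step that changes nothing. For each unassigned edge of $\mathcal T$, replace one endpoint by a constant.

Each step replaces a pair $(X,Y)$ by $(X,Z)$, with $X$ and $Z$ independent given $Y$. It lowers mutual information by $I(X,Y\mid Z)$, and it lowers $W$ by some $w\ge0$. The former amounts sum to $\mathrm{err}(\mathcal N,P)$, and the latter sum to at most $\mathrm{gap}(\mathcal N,P)$.

If the gap is zero, Lemma 7.1 makes every $W_z$ zero. Then every $I(X,Y\mid Z)$ is zero, and $\mathcal N$ is correct.

For the second claim, $\Pr[x\mid z]\Pr[y\mid z]\ge\rho^2/\Pr[z]^2$. Bounding KL-divergence by $\log e$ times the $\chi^2$-divergence, and using $2R\le W$ and $\Pr[z]\ge\rho$, we get

$$I(X,Y\mid Z)\le2\rho^{-2}\sum_z\Pr[z]^3W_z^2\le2\rho^{-3}\Big(\sum_z\Pr[z]^2W_z\Big)^2\le2\rho^{-3}w^2.$$

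Summing over the steps completes the proof. □

With the score $I$, the error on such a distribution equals the gap. With $W$, for fixed $\rho$, a gap of order $1/(n\varepsilon)$ causes an error of only $O(1/(n\varepsilon)^2)$.

## 8 CONCLUDING REMARKS

With one parent per attribute, the logarithm in the sensitivity of mutual information can be removed without bias on tree-structured data. With two or more, lowering the sensitivity to $L/n$ costs $\Theta(\gamma(L,m))$ bits per attribute for $m\ge3$, and a capped conditional entropy, suitably mixed, pays no more.

These are worst-case statements about the objective that a score defines. They do not account for the greedy search in PrivBayes, which for $k\ge2$ adds error of its own even under $I$. They are also compatible with the observed advantage of $F$ and $R$ when noise dominates bias. We have not optimized the dependence on $k$, and for binary attributes a factor polynomial in $L$ still separates the two bounds.
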